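# SIGN REVERSAL IN PARTIALLY-GLOBAL FRÉCHET REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partially linear fit to a randomized experiment may misjudge the treatment effect in some strata, but it cannot point the wrong way in all of them. We ask whether partially-global Fréchet regression (Tucker and Wu, 2025) keeps this guarantee. For noiseless experiments with a balanced binary treatment and responses in a geodesic space, it does so exactly when the space is isometric to a convex subset of a Hilbert space. Every other geodesic space carries an experiment with three strata in which, wherever the treatment has an effect, the fit for each arm is closer to the true response of the other arm. Two affected strata suffice exactly when the space is not CAT(0). We find the sharp size of the reversal over CAT(0) spaces, and show that on every closed Riemannian manifold the two arms can be interchanged exactly. Reversals persist for the estimator under small noise. They also arise for normal distributions under the Fisher–Rao distance. If the log standard deviation follows a bounded partially linear model, the fitted slope tends to the negative of the true slope as a continuous local predictor spreads the means apart.

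**Key words and phrases:** CAT(0) space, covariate adjustment, Fisher–Rao distance, Fréchet regression, partially linear model, sign reversal.

## 1. Introduction

A common use of regression is to learn the direction in which one predictor moves a response while another is held fixed. The partially linear model is trusted for this purpose even when it is misspecified. For a binary treatment, its coefficient is a positively weighted average of the stratum-specific effects (Angrist, 1998), so it cannot contradict all of them. Other regressions lack this protection. Two-way fixed effects regression, for example, can return a negative coefficient when every effect is positive (de Chaisemartin and D'Haultfœuille, 2020).

Petersen and Müller (2019) carried linear and local linear regression over to responses in a metric space. Tucker and Wu (2025) did the same for the partially linear model. Their partially-global Fréchet regression pools the effect of Euclidean predictors across the values of a second predictor, and they derived rates of convergence to its population target. Related developments include tests for partial effects (Xu and Li, 2025; Song et al., 2026) and additive models (Choi et al., 2026). These works concern estimating a target or detecting an effect. We ask whether the pooled effect points the right way.

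Curvature is known to distort aggregation. Fréchet means violate the tower rule on trees (McCormack and Hoff, 2022), and averaging stratum means can give an inconsistent treatment effect estimator on the sphere (Shin et al., 2024). An effect transported from one group to another can also depend on the path taken (Navas, 2026). These are the closest results we know. They give examples of distortion, but do not determine the spaces in which covariate adjustment preserves direction.

In this paper we determine those spaces among all geodesic spaces, with no smoothness, completeness or dimension assumption. We use balanced randomized experiments without noise, so that neither confounding nor sampling error can be blamed. Freedom from reversal with two affected strata characterizes the CAT(0) spaces. Freedom from reversal with three strata characterizes the convex subsets of Hilbert spaces. The latter class contains both response spaces used by Tucker and Wu (2025). It excludes spheres, branching trees, and covariance matrices of size at least two under the affine-invariant or Bures–Wasserstein distance. Our main geometric tool is the quasi-inner product of Berg and Nikolaev (2008).

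Section 2 fixes notation, and Section 3 treats flat response spaces. Section 4 defines reversal. Sections 5 and 6 give the results for geodesic spaces and Riemannian manifolds. Section 7 studies normal distributions, and Section 8 concludes. The proofs follow in the Supplementary Material.

## 2. Set Up

Let $(\mathbf X,Z,Y)$ consist of global predictors $\mathbf X\in\mathbb R^p$, a local predictor $Z$, and a separably valued response $Y$ in a metric space $(\mathcal Y,d)$. Assume $E\|\mathbf X\|^2<\infty$ and $E\,d^4(Y,y)<\infty$. Write

$$\tilde{\mathbf X}=\mathbf X-E(\mathbf X|Z),\qquad \tilde{\mathbf x}=\mathbf x-E(\mathbf X|Z=z),$$

and assume that $\Sigma=\operatorname{cov}(\tilde{\mathbf X})$ is invertible.

The conditional Fréchet mean $m_\oplus(\mathbf x,z)$ minimizes $E\{d^2(Y,y)|\mathbf X=\mathbf x,Z=z\}$ over $y$. The partially-global fit $s_\oplus(\mathbf x,z)$ of Tucker and Wu (2025) minimizes

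$$S_\oplus(y;\mathbf x,z)=E\{d^2(Y,y)|Z=z\}+\tilde{\mathbf x}^T\Sigma^{-1}E\{\tilde{\mathbf X}\,d^2(Y,y)\}.\tag{2.1}$$

Their model is the assumption $m_\oplus=s_\oplus$. We do not make this assumption, and our results do not conflict with convergence of their estimator to $s_\oplus$.

A space is *geodesic* if any two points are joined by an isometric copy of an interval. A geodesic space is *CAT(0)* if $t\mapsto d^2(y,\gamma(t))-t^2$ is convex for every point $y$ and every unit-speed geodesic $\gamma$. We call a space *flat* if it is isometric to a convex subset of a Hilbert space.

## 3. Partially Linear Model and Flat Response Spaces

Suppose that $Y$ is real and $X\in\{0,1\}$, and let $\tau(z)=m_\oplus(1,z)-m_\oplus(0,z)$. The slope fitted by (2.1) is

$$\frac{E\{\operatorname{var}(X|Z)\,\tau(Z)\}}{E\{\operatorname{var}(X|Z)\}}.$$

It cannot have the opposite sign to every $\tau(z)$.

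When the response is confined to a convex set, the linear fit is projected onto that set. A form of the guarantee survives the projection.

**Proposition 1.** *Let $\mathcal Y$ be a closed convex subset of a Hilbert space, and let $\mathbf B=E(Y\tilde{\mathbf X}^T)\Sigma^{-1}$. Given $Z$, let $\mathbf X^*$ be drawn from the conditional law of $\mathbf X$, independently of $(\mathbf X,Y)$. Then*

$$E\,d^2\{Y,s_\oplus(\mathbf X^*,Z)\}-E\,d^2\{Y,s_\oplus(\mathbf X,Z)\}\ \ge\ \tfrac32E\|\mathbf B\tilde{\mathbf X}\|^2 .$$

In these spaces, scrambling the global predictors within strata never improves prediction, whatever the design and the noise.

## 4. Reversal of Treatment Effects

### 4.1. Stratified experiments

**Definition 1.** An *experiment* with $k$ strata has $P(Z=j)=\pi_j>0$ for $j=1,\dots,k$, and a treatment $X$ that is uniform on $\{-1,1\}$ and independent of $Z$. In stratum $j$, the response is a fixed point $a_j$ if $X=-1$ and a fixed point $b_j$ if $X=1$. The stratum is *active* if $r_j=d(a_j,b_j)>0$.

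Put $\phi_j(y)=d^2(y,b_j)-d^2(y,a_j)$. Then (2.1) becomes

$$S_\oplus(y;x,j)=\frac{d^2(y,a_j)+d^2(y,b_j)}2+\frac x2\sum_{l=1}^k\pi_l\phi_l(y).\tag{4.1}$$

This is the least squares fit of $d^2(Y,y)$ on $X$ and the stratum indicators. Our results on experiments therefore apply equally to global Fréchet regression with those predictors.

The inequality $x\phi_j(y)>0$ says that $y$ is closer to the true response of arm $-x$ than to that of arm $x$. Minimizers of (4.1) need not exist or be unique, so we call $y$ an *$\eta$-fit* at $(x,j)$ if $S_\oplus(y;x,j)\le\inf S_\oplus(\cdot\,;x,j)+\eta$. The infimum is finite because each $\phi_l$ grows at most linearly.

**Definition 2.** Stratum $j$ is *reversed* if there is an $\eta>0$ such that, for both values of $x$, every $\eta$-fit $y$ at $(x,j)$ satisfies $x\phi_j(y)\ge\eta$. The experiment is *reversed* if it has an active stratum and all its active strata are reversed.

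When closed balls are compact, this just says that every minimizer is strictly closer to the wrong arm. Such a fit has error greater than $r_j/2$. It is thus worse than a midpoint of $a_j$ and $b_j$, which ignores the treatment.

**Example 1.** Let $\mathcal Y$ be three half-lines glued at their origins, and take three equally likely strata. Place $a_j$ and $b_j$ on leg $j$, at distances 9 and 3 from the origin. At distance $h$ along leg $j$ we have $S_\oplus(y;1,j)=h^2-14h+9$, and on the other legs it equals $h^2+10h+9$. The treated fit is therefore at distance 7 on leg $j$. Similarly, the control fit is at distance 5. In every stratum, treatment moves the response from 9 to 3 and moves the fit from 5 to 7.

### 4.2. Reversal of the estimator

Consider the local constant estimator of Tucker and Wu (2025), with a kernel supported on $[0,1]$ and positive at zero. Let the bandwidth be smaller than every distance between two strata. Its objective $\widehat S_n$ is then (2.1) evaluated at the empirical distribution.

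**Proposition 2.** *For every reversed experiment there is a $\sigma_0>0$ with the following property. Suppose we observe independent copies of $(X,Z,Y')$, where $E\,d^2(Y',Y)\le\sigma_0^2$. Then almost surely, for all large $n$, every minimizer $y$ of $\widehat S_n(\cdot\,;x,j)$ satisfies $x\phi_j(y)>0$, for both $x$ and all active $j$.*

## 5. Theoretical Properties in Geodesic Spaces

### 5.1. Spaces that admit a reversal

**Theorem 1.** *For a geodesic space $\mathcal Y$, the following are equivalent:*

*(i) $\mathcal Y$ is flat;*

*(ii) no experiment is reversed;*

*(iii) no experiment with three strata is reversed.*

*If $\mathcal Y$ is not flat, and is either bounded or CAT(0), there is a reversed experiment whose three strata are all active.*

Univariate distributions under the Wasserstein distance and positive definite matrices under the Cholesky distance are flat. Reversal could therefore not have appeared in either space. The next result shows when the number three can be lowered.

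**Theorem 2.** *A geodesic space is CAT(0) if and only if no experiment with at most two active strata is reversed. If the space is not CAT(0), there is a reversed experiment with two equally likely active strata and at most one inactive stratum. If it is also bounded, no inactive stratum is needed.*

Thus the least number of active strata in a reversed experiment is two if the space is not CAT(0), and three if it is CAT(0) but not flat.

### 5.2. Size of the reversal in CAT(0) spaces

To isolate the role of pooling, we allow $\pi_l$ in (4.1) to be replaced by weights $\omega_{jl}\ge0$ with $\sum_l\omega_{jl}=1$. Partially-global regression has $\omega_{jl}=\pi_l$. Fitting each stratum separately has $\omega_{jj}=1$.

**Theorem 3.** *For an experiment in a CAT(0) space, every $\eta$-fit $y$ at $(x,j)$ satisfies*

$$x\phi_j(y)\le r_j\Big(\sum_{l\ne j}\omega_{jl}r_l-\omega_{jj}r_j+2\sqrt\eta\Big).\tag{5.1}$$

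*For any weights and any $r_1,\dots,r_k$, there is an experiment on a tree whose fits attain equality, with $\eta=0$, for all $x$ and $j$.*

**Corollary 1.** *For experiments with $k$ strata in CAT(0) spaces, the following hold.*

*(a) Whenever the partially-global fit exists,*

$$E[X\phi_Z\{s_\oplus(X,Z)\}]\le(1-2/k)(E\,r_Z)^2,$$

*and the constant is sharp.*

*(b) If $\omega_{jj}\ge1/2$ for all $j$, no experiment is reversed. If $\omega_{jj}<1/2$ for all $j$, some experiment on a tree is reversed.*

For scale, $x\phi_j$ equals $-r_j^2$ at the correct response and $r_j^2$ at the response of the other arm. With many strata, the fit can come arbitrarily close to interchanging the arms.

## 6. Theoretical Properties on Riemannian Manifolds

On a closed manifold, two strata already allow an exact interchange.

**Theorem 4.** *Let $\mathcal Y$ be a compact connected Riemannian manifold of positive dimension without boundary. There is an experiment with two equally likely active strata in which the fit is unique and*

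$$s_\oplus(x,j)=m_\oplus(-x,j)\qquad\text{for }x=\pm1,\ j=1,2 .$$

This covers spheres, tori, rotation groups and Grassmannians. The proof uses the cut locus. The next result shows that reversal also occurs when all responses are close together.

**Theorem 5.** *Let $\mathcal Y$ be a connected Riemannian manifold, and let $\mathcal U$ be an open set on which the curvature does not vanish identically. There are points $p_1,p_2,p_3\in\mathcal U$, tangent vectors $v_j$ at $p_j$, not all zero, and $\lambda>0$ with the following property. For all small $\epsilon>0$, the experiment with $\pi_j=1/3$ and $m_\oplus(x,j)=\exp_{p_j}(\epsilon xv_j)$ is reversed, and its unique fit is*

$$s_\oplus(x,j)=\exp_{p_j}\{-\lambda\epsilon xv_j+O(\epsilon^2)\}.$$

To first order, the fitted effect is the same negative multiple of the true effect in every stratum. The factor $\lambda$ may be small when $\mathcal U$ is small.

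## 7. Normal Distributions Equipped with the Fisher–Rao Distance

The experiments above are tailored to the space. We now show that reversal also occurs in an ordinary location-scale model with a constant effect. Let $\mathcal Y$ be the family of normal distributions $N(\nu,\sigma^2)$ with the Fisher–Rao metric $(d\nu^2+2\,d\sigma^2)/\sigma^2$ (Atkinson and Mitchell, 1981).

**Theorem 6.** *Let $Z$ be real with no atoms, and let*

$$W=\mathbf X^T\boldsymbol\beta+f(Z)+\varepsilon,\qquad E(\varepsilon|\mathbf X,Z)=0,$$

*where $\mathbf X$, $Z$ and $W$ are bounded. Put $\bar w(z)=E(W|Z=z)$ and $Y=N(\Delta Z,e^{2W})$. For every $\Delta$, the distribution $m_\oplus(\mathbf x,z)$ has mean $\Delta z$ and log standard deviation $\bar w(z)+\tilde{\mathbf x}^T\boldsymbol\beta$.*

*For each fixed $(\mathbf x,z)$, minimizers $N(\nu_\Delta,\sigma_\Delta^2)$ of (2.1) exist, and any choice of them satisfies*

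$$\nu_\Delta-\Delta z\to0,\qquad \log\sigma_\Delta\to\bar w(z)-\tilde{\mathbf x}^T\boldsymbol\beta\qquad\text{as }\Delta\to\infty .$$

In the limit, the fit recovers the mean and the magnitude of every coefficient, but changes the sign of every coefficient. A treatment that doubles the standard deviation at each value of $Z$ is reported to halve it.

The reason is that increasing the variance of one normal distribution brings it closer to any other whose mean is far away. Criterion (2.1) reads this as a movement of the distant response toward the stratum being fitted. It moves that stratum's fit onward along the same geodesic, which there leads to a smaller variance.

## 8. Concluding Remarks

Among geodesic spaces, the protection against sign reversal enjoyed by the partially linear model extends to the flat spaces and to no others. In a curved space, the direction of a partially-global effect should be checked against fits within strata.

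Three limits should be noted. The guarantees for CAT(0) spaces in Theorems 2 and 3 concern noiseless experiments, whereas Proposition 1 allows noise. The constructions of Sections 5 and 6 do not say how often reversal occurs in practice. Finally, we have not settled whether the inactive stratum in Theorem 2 can always be removed when the space is unbounded.

## Supplementary Material

### S1. Notation and lemmas

For ordered pairs $e=(a,b)$ and $e'=(a',b')$, put $|e|=d(a,b)$ and

$$\langle e,e'\rangle=\tfrac12\{d^2(a,b')+d^2(b,a')-d^2(a,a')-d^2(b,b')\}.$$

This form is symmetric, satisfies $\langle e,e\rangle=|e|^2$, and changes sign when a pair is flipped. It is additive when $(a,b)$ is split into $(a,y)$ and $(y,b)$. For pairs of positive length, let

$$c(e,e')=\frac{\langle e,e'\rangle}{|e||e'|},\qquad C=\sup|c(e,e')|\in[1,\infty].$$

We ignore the trivial one-point space. Berg and Nikolaev (2008) proved that *a geodesic space is CAT(0) if and only if $C=1$*. See Schötz (2019) for uses of this inequality in estimating Fréchet means.

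In an experiment, write $e_l=(a_l,b_l)$ and $\psi_j=\frac12\sum_{l\ne j}\pi_l\phi_l$. Then

$$\phi_l(y)-\phi_l(y')=2\langle(y,y'),e_l\rangle,\tag{S.1}$$

$$S_\oplus(y;1,j)=\frac{1-\pi_j}2d^2(y,a_j)+\frac{1+\pi_j}2d^2(y,b_j)+\psi_j(y).\tag{S.2}$$

Flipping all the pairs interchanges $x=1$ and $x=-1$ and negates each $\phi_l$. The conditions imposed below are invariant under this operation, so it suffices to treat $x=1$.

In the three lemmas, $\mathcal Y$ is geodesic. The first is a version of the classical four-point criterion of Wilson (1932), proved here for completeness.

**Lemma 1.** *If $\mathcal Y$ is not flat, there are three pairs whose matrix $(\langle e_j,e_l\rangle)$ is not positive semidefinite.*

*Proof.* Suppose that all such matrices are positive semidefinite. Taking pairs with a common first point shows that any four points embed isometrically in $\mathbb R^3$. Hence the point $y_t$ at fraction $t$ of a geodesic from $a$ to $b$ satisfies

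$$d^2(y,y_t)=(1-t)d^2(y,a)+t\,d^2(y,b)-t(1-t)d^2(a,b)\quad\text{for all }y.$$

By induction, each finitely supported probability $P$ has a point $y_P$ and a constant $V_P$ such that $\int d^2(y,\cdot)\,dP=d^2(y,y_P)+V_P$ for all $y$. Applying this twice gives $\iint d^2\,dP\,dP'=d^2(y_P,y_{P'})+V_P+V_{P'}$. Therefore

$$\iint d^2\,d(P-P')\,d(P-P')=-2d^2(y_P,y_{P'})\le0 .$$

A metric space whose squared distance is conditionally negative definite embeds isometrically in a Hilbert space (Schoenberg, 1938). Geodesics map to segments, so the image is convex. ∎

For pairs of positive length and a probability vector $\mathbf w$, define $q(\mathbf w,\mathbf e)=\sum_{j,l}w_jw_l\,c(e_j,e_l)$.

**Lemma 2.** *For any $\mathbf w$, $\mathbf e$ and $\epsilon>0$, there are pairs $e_j'$ of a common positive length with $q(\mathbf w,\mathbf e')\le q(\mathbf w,\mathbf e)+\epsilon$.*

*Proof.* Shorten each pair slightly along a geodesic so that its length is rational. By continuity, this can be done while changing $q$ by at most $\epsilon$. Cut all the geodesics into pieces of one common length, and choose one piece from each, uniformly and independently. By additivity, the expected value of each off-diagonal $c$ is its value before cutting. The diagonal values remain one. So some choice does not increase $q$. ∎

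The next lemma controls all near-minimizers without smoothness or convexity. It applies when the contribution of the other strata is almost steepest along the stratum's own effect.

**Lemma 3.** *Let stratum $j$ be active with $\pi_j\le1/2$, and let $0<\mu\le1$. Suppose that*

$$\psi_j(b_j)-\psi_j(a_j)=(\pi_j+\mu)r_j^2,$$

*and that $\psi_j$ is Lipschitz with constant $(\pi_j+\mu+\mu^2/200)r_j$. Then stratum $j$ is reversed.*

*Proof.* Rescale the metric so that $r_j=1$, and drop the index $j$. Put $\ell=\pi+\mu$, $\delta=\mu^2/200$, $u_*=(1-\mu)/2$, $v_*=(1+\mu)/2$, and

$$g(u,v)=\frac{1-\pi}2u^2+\frac{1+\pi}2v^2-\ell v .$$

For a point $y$, let $u=d(y,a)$, $v=d(y,b)$ and $\rho^2=(u-u_*)^2+(v-v_*)^2$. Both partial derivatives of $g$ at $(u_*,v_*)$ equal $(1-\pi)u_*\ge0$. Since $u+v\ge1=u_*+v_*$ and $\pi\le1/2$,

$$g(u,v)\ge g(u_*,v_*)+\rho^2/4 .$$

The Lipschitz bound from $b$ and (S.2) give

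$$S_\oplus(y;1,j)\ge\psi(b)+g(u,v)-\delta v .$$

Let $y_*$ lie on a geodesic from $a$ to $b$, at distance $u_*$ from $a$. The Lipschitz bound from $a$ gives $\psi(y_*)\le\psi(a)+(\ell+\delta)u_*=\psi(b)-\ell v_*+\delta u_*$. Hence

$$S_\oplus(y_*;1,j)\le\psi(b)+g(u_*,v_*)+\delta u_* .$$

Every $\delta$-fit therefore satisfies $\rho^2/4\le\delta(v+u_*+1)\le\delta(2+\rho)$. If $\rho\ge\mu/4$, the right side is at most $36\delta\rho^2/\mu^2<\rho^2/4$, a contradiction. So $\rho<\mu/4$, and

$$\phi(y)=(v-u)(v+u)\ge\mu-2\rho\ge\mu/2\ge\delta.\qquad∎$$

### S2. Proofs of the propositions

**Proof of Proposition 1.** Write $\bar Y=E(Y|Z)$ and $T=\mathbf B\tilde{\mathbf X}$, and use a dot for the Hilbert inner product. Expanding (2.1) shows that $s=s_\oplus(\mathbf X,Z)$ is the projection of $\bar Y+T$ onto $\mathcal Y$. Put $P=s-\bar Y$ and $N=T-P$. Since $Y\in\mathcal Y$, the projection inequality gives $N\cdot(Y-s)\le0$. Thus

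$$N\cdot(Y-\bar Y)\le N\cdot P\le\|T\|^2/4 .$$

The normal equations give $E\{(Y-\bar Y)\cdot T\}=E\|T\|^2$. Hence $E\{(Y-\bar Y)\cdot P\}\ge\frac34E\|T\|^2$.

The variable $s_\oplus(\mathbf X^*,Z)-\bar Y$ has the same law as $P$ and is conditionally independent of $Y$ given $Z$. The difference of the two risks therefore equals $2E\{(Y-\bar Y)\cdot P\}$. ∎

**Proof of Proposition 2.** Fix $(x,j)$, and put $\rho(y)=1+d(y,a_1)$. We have $\widehat S_n(y)=n^{-1}\sum_i\hat w_id^2(Y_i',y)$. The weights average to one and depend on $i$ only through $(X_i,Z_i)$. In each cell they converge almost surely to $1(Z_i=j)/\pi_j+xX_i$.

If each $Y_i'$ is replaced by $Y_i$, then $\widehat S_n-S_\oplus$ is a linear combination of the functions $d^2(\cdot,a_l)$ and $d^2(\cdot,b_l)$. Its coefficients sum to zero and tend to zero, so it is $o(1)\rho(y)$ uniformly in $y$. Also,

$$|d^2(Y_i',y)-d^2(Y_i,y)|\le d(Y_i,Y_i')\{2d(Y_i,y)+d(Y_i,Y_i')\}.$$

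For $\sigma_0\le1$, the strong law now gives $|\widehat S_n-S_\oplus|\le M\sigma_0\rho$ for all large $n$, where $M$ depends only on the experiment.

Since $S_\oplus$ grows quadratically, its 1-fits and the minimizers of $\widehat S_n$ lie in a ball that does not depend on $\sigma_0$. On this ball the two objectives differ by $O(\sigma_0)$. For small $\sigma_0$, every minimizer of $\widehat S_n$ is therefore an $\eta$-fit, with $\eta$ as in Definition 2. ∎

### S3. Proofs for Section 5

**Proof of Theorem 3.** Put $w=\omega_{jj}$ and $L=\sum_{l\ne j}\omega_{jl}r_l$. The objective at $(1,j)$ is $G+\psi$, where

$$G(y)=\frac{1-w}2d^2(y,a_j)+\frac{1+w}2d^2(y,b_j),\qquad\psi=\frac12\sum_{l\ne j}\omega_{jl}\phi_l .$$

By (S.1) and $C=1$, each $\phi_l$ is $2r_l$-Lipschitz, so $\psi$ is $L$-Lipschitz. By the triangle inequality, $G$ is minimized at the point $y_*$ of the geodesic from $a_j$ to $b_j$ at distance $(1+w)r_j/2$ from $a_j$. At this point, $\phi_j(y_*)=-wr_j^2$.

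Let $t=d(y,y_*)$, and let $\gamma$ be the unit-speed geodesic from $y_*$ to $y$. The function $G(\gamma(s))-s^2$ is convex and has nonnegative right derivative at zero, so it is nondecreasing. If $t>L/2$, moving from $y$ to $\gamma(L/2)$ lowers the objective by at least

$$t^2-L^2/4-L(t-L/2)=(t-L/2)^2 .$$

An $\eta$-fit therefore has $t\le L/2+\sqrt\eta$. The bound $\phi_j(y)\le-wr_j^2+2r_jt$ gives (5.1).

For equality, glue $k$ half-lines at their origins, and take $H>\max_lr_l$. Place $a_l$ and $b_l$ on leg $l$, at distances $H+r_l/2$ and $H-r_l/2$. Minimizers exist because closed balls are compact. By the bound on $t$, those for stratum $j$ lie on leg $j$. At distance $h$ along that leg,

$$\phi_j=2r_j(h-H),\qquad\phi_l=-2r_l(h+H)\quad(l\ne j).$$

The objective is $(h-H)^2-x(L-wr_j)h$ plus a constant. Its minimizer has $h-H=x(L-wr_j)/2$, so $x\phi_j=r_j(L-wr_j)$. ∎

**Proof of Corollary 1.** Averaging (5.1) with $\omega_{jl}=\pi_l$ gives the bound $(E\,r_Z)^2-2\sum_j(\pi_jr_j)^2$. The Cauchy–Schwarz inequality yields (a). Equality holds on the tree above when all the $\pi_jr_j$ are equal.

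For (b), suppose that all $\omega_{jj}\ge1/2$, and choose $j$ maximizing $r_j$. Then (5.1) gives $x\phi_j(y)\le2r_j\sqrt\eta$ for every $\eta$-fit. Letting $\eta\to0$ shows that this stratum is not reversed. If all $\omega_{jj}<1/2$, use the tree above with every $r_j=1$. ∎

**Proof of Theorem 2.** Suppose that $\mathcal Y$ is CAT(0) and at most two strata are active. For $j$ maximizing $\pi_jr_j$, (5.1) again gives $x\phi_j(y)\le2r_j\sqrt\eta$. So the experiment is not reversed.

Now suppose that $\mathcal Y$ is not CAT(0), so that $C>1$. We use two active strata, each of probability $w\le1/2$. If $w<1/2$, an inactive stratum receives the remaining probability.

*Case 1: $C<\infty$.* Let $w=\min\{1/2,1/(C-1)\}$. By Lemma 2, there are pairs $e_1,e_2$ of a common length $r$ with $c(e_1,e_2)=-c_0$, where $c_0>1$ is as close to $C$ as we wish. Put $\mu=w(c_0-1)\in(0,1]$. By (S.1), for $j=1,2$,

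$$\psi_j(b_j)-\psi_j(a_j)=wc_0r^2=(w+\mu)r^2,$$

and $\psi_j$ is Lipschitz with constant $wCr=\{w+\mu+w(C-c_0)\}r$. For $c_0$ close to $C$ we have $w(C-c_0)\le\mu^2/200$, so Lemma 3 applies to both strata. Note that $w=1/2$ when $C\le3$.

*Preparation for the remaining cases.* Put $\theta=(1+w)/w$. For arbitrary pairs, define

$$Q(e_1,e_2)=\theta(r_1^2+r_2^2)+2\langle e_1,e_2\rangle,\qquad r_j=|e_j| .$$

If $C>\theta$, Lemma 2 shows that $Q$ takes a negative value. Fix $o\in\mathcal Y$, and let $R$ be the sum of the distances from $o$ to the four endpoints. Factoring differences of squares and using the triangle inequality gives

$$-Q\le2|\langle e_1,e_2\rangle|\le2r_jR\le2R^2,\qquad j=1,2.\tag{S.3}$$

Let $Q_y$ be the value of $Q$ after $a_1$ is replaced by $y$, and put $t=d(y,a_1)$. By (S.1) and (S.2),

$$\frac2w\{S_\oplus(y;1,1)-S_\oplus(a_1;1,1)\}=(\theta-2)t^2+Q_y-Q .\tag{S.4}$$

We shall choose pairs of positive length so that, for small $\eta$, every $\eta$-fit has $t<r_1/3$. This suffices, because then $\phi_1(y)\ge(r_1-t)^2-t^2\ge r_1^2/3$. Both $Q$ and $R$ are unchanged by interchanging the pairs or flipping both, so the other three cells follow in the same way.

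*Case 2: $C>3$ and $\mathcal Y$ has finite diameter $D$.* Take $w=1/2$, so that $\theta=3$. Then $Q_*=\inf Q$ is finite and negative. Choose pairs with $Q\le Q_*+\epsilon$, where $\epsilon\le|Q_*|/2$. By (S.3), $r_j\ge|Q_*|/(16D)$. By (S.4), every $\eta$-fit has $t^2\le\epsilon+4\eta$. Small $\epsilon$ and $\eta$ give $t<r_1/3$.

*Case 3: $C=\infty$.* Take $w=1/35$, so that $\theta=36$. By (S.3), the number $\kappa=\sup_{R>0}(-Q/R^2)$ lies in $(0,2]$. Put $\epsilon=\kappa^2/40$. Choose pairs with $-Q/R^2\ge\kappa-\epsilon$, and rescale the metric so that $R=1$. Then $-Q\ge\kappa/2$, so (S.3) gives $\kappa\le4r_j$.

Replacing $a_1$ by $y$ increases $R$ by at most $t$. Hence

$$Q_y-Q\ge-\kappa(1+t)^2+\kappa-\epsilon\ge-8r_1t-2t^2-\epsilon .$$

Take $\eta=\epsilon/70$. By (S.4), every $\eta$-fit satisfies $32t^2-8r_1t\le\kappa^2/20$. If $t\ge r_1/3$, the left side is at least $8r_1^2/9\ge\kappa^2/18$. Hence $t<r_1/3$.

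Cases 1 and 3 cover every space that is not CAT(0). For bounded spaces, Case 1 with $C\le3$ and Case 2 both have $w=1/2$. ∎

**Proof of Theorem 1.** Suppose that (i) holds. As $\eta\to0$, the $\eta$-fits converge to the fit $s_\oplus$ computed in the closure of $\mathcal Y$ in the Hilbert space. For an experiment, the left side of Proposition 1 equals $-\frac12E[X\phi_Z\{s_\oplus(X,Z)\}]$. Reversal would make this negative. So (i) implies (ii), which implies (iii).

Now let $\mathcal Y$ be non-flat. If it is not CAT(0), use Theorem 2. If the resulting experiment has only two strata, split one into two identical strata, which leaves (4.1) unchanged.

It remains to treat $C=1$. Let $-\lambda=\inf q(\mathbf w,\mathbf e)$, taken over triples of pairs and probability vectors of length three. Clearly $\lambda\le1$. Lemma 1 gives $\lambda>0$, because the signs of the coefficients in a quadratic form can be absorbed by flipping pairs.

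By Lemma 2, choose a nearly optimal triple with a common length $r$. Let $\boldsymbol\pi$ minimize $q(\cdot,\mathbf e)$ over probability vectors, and call the minimum $-\mu$. Then $0<\mu\le\lambda$, and $\mu$ can be made arbitrarily close to $\lambda$. The first-order conditions give

$$-\sum_{l\ne j}\pi_l\,c(e_j,e_l)=\pi_j+\mu\qquad\text{whenever }\pi_j>0.\tag{S.5}$$

The left side is at most $1-\pi_j$, so $\pi_j\le(1-\mu)/2$. This bound also holds if $\pi_j=0$. Applying it to the other two weights shows that every $\pi_j\ge\mu$.

Consider the experiment with these pairs and probabilities. By (S.1) and (S.5), $\psi_j(b_j)-\psi_j(a_j)=(\pi_j+\mu)r^2$. Replacing $e_j$ by any pair $e=(y,y')$ of positive length cannot bring $q$ below $-\lambda$. Consequently,

$$\frac{\psi_j(y')-\psi_j(y)}{r\,d(y,y')}=-\sum_{l\ne j}\pi_l\,c(e,e_l)\le\pi_j+\mu+\frac{\lambda-\mu}{2\pi_j}.$$

The last term is at most $(\lambda-\mu)/(2\mu)$, which is below $\mu^2/200$ when $\mu$ is close to $\lambda$. Lemma 3 shows that all three strata are reversed. ∎

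### S4. Proofs for Sections 6 and 7

**Proof of Theorem 4.** We first show that $C=\infty$. Fix $p$, and let $p'$ be a farthest point from $p$, at distance $D$. There are two distinct unit-speed minimizing geodesics $\gamma_1,\gamma_2$ from $p$ to $p'$. Otherwise, by the first variation formula, continuing the unique one past $p'$ would increase the distance from $p$. Let $\alpha>0$ be their angle at $p$.

For $0<s<D$, take $e=(p,\gamma_1(t))$ and $e'=(\gamma_2(D-s),\gamma_1(D-s))$. As $t\downarrow0$, first variation gives

$$\langle e,e'\rangle=t(D-s)(1-\cos\alpha)+o(t).$$

Since $|e|=t$ and $|e'|\le2s$, we obtain $C\ge(D-s)(1-\cos\alpha)/(2s)$. Letting $s\to0$ gives $C=\infty$.

Case 2 in the proof of Theorem 2 now applies, and by compactness $Q$ attains its negative minimum. At a minimizing configuration, (S.4) gives

$$4\{S_\oplus(y;1,1)-S_\oplus(a_1;1,1)\}\ge d^2(y,a_1).$$

Thus $a_1$ is the unique fit at $(1,1)$. By symmetry, $s_\oplus(1,j)=a_j$ and $s_\oplus(-1,j)=b_j$ for both $j$. ∎

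**Proof of Theorem 5.** Choose a strongly convex ball $\mathcal B\subset\mathcal U$ around a point of nonzero curvature, small enough that $d^2$ is smooth on $\mathcal B\times\mathcal B$. This ball is a geodesic space that is not flat. By Lemma 1, it contains three pairs with $\sum_{j,l}t_jt_l\langle e_j,e_l\rangle<0$ for some real numbers $t_j$.

For tangent vectors $v,v'$ at any two points of $\mathcal B$, define the symmetric bilinear expression

$$A(v,v')=-\tfrac12\,\partial_s\partial_t\,d^2(\exp sv,\exp tv')\big|_{s=t=0}.$$

It satisfies $A(v,v)=\|v\|^2$. Let $\gamma_j:[0,1]\to\mathcal B$ be the geodesic along $e_j$. The fundamental theorem of calculus, applied to the off-diagonal terms, gives

$$\sum_{j,l}t_jt_l\langle e_j,e_l\rangle=\int_{[0,1]^3}\sum_{j,l}A\{t_j\dot\gamma_j(s_j),t_l\dot\gamma_l(s_l)\}\,ds_1ds_2ds_3 .$$

The integrand is negative somewhere. Let $p_j=\gamma_j(s_j)$ at such a point. The form $\frac13\sum_{j,l}A(v_j,v_l)$ on the direct sum of the three tangent spaces then has a negative eigenvalue $-\lambda$. An eigenvector $(v_1,v_2,v_3)$ satisfies

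$$\tfrac13\sum_lA(v,v_l)=-\lambda\,v\cdot v_j\qquad\text{for every tangent vector }v\text{ at }p_j.\tag{S.6}$$

For the stated experiment, the triangle inequality gives $|S_\oplus(y;x,j)-d^2(y,p_j)|\le M\epsilon\{1+d(y,p_j)\}$ for a constant $M$. For small $\epsilon$ and $\eta$, all $\eta$-fits therefore lie in the interior of a fixed small compact normal ball around $p_j$.

In the coordinates $y=\exp_{p_j}v$, the objective is smooth in $(\epsilon,v)$ and equals $\|v\|^2$ at $\epsilon=0$. It is thus strictly convex on this ball for small $\epsilon$. By (S.6), its gradient is

$$2v+2\lambda\epsilon xv_j+O(\epsilon\|v\|+\epsilon^2).$$

The unique minimizer is $v=-\lambda\epsilon xv_j+O(\epsilon^2)$. There $x\phi_j=4\lambda\epsilon^2\|v_j\|^2+O(\epsilon^3)$, which is positive in every active stratum. By compactness, the $\eta$-fits converge to this minimizer as $\eta\to0$, so Definition 2 holds. ∎

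**Proof of Theorem 6.** Fix $(\mathbf x,z)$, and use the coordinates $u=(\nu-\Delta z)/\sqrt2$ and $t=\log\sigma$. Dividing the distance by $\sqrt2$ does not change any minimizer. It turns $\mathcal Y$ into the hyperbolic plane, with

$$\cosh d\{(u,t),(u',t')\}=\cosh(t-t')+\tfrac12(u-u')^2e^{-t-t'}.\tag{S.7}$$

In particular, $d\ge|t-t'|$, with equality exactly when $u=u'$. This gives the formula for $m_\oplus$.

The response is $Y=(U,W)$, where $U=\Delta(Z-z)/\sqrt2$. Put $Y^0=(U,0)$, $o=(0,0)$ and

$$H_\Delta(y)=d^2(y,Y)-d^2(y,Y^0)-d^2(o,Y)+d^2(o,Y^0).$$

The point $Y^0$ is a function of $Z$, and $E(\tilde{\mathbf X}|Z)=0$. Up to a constant, (2.1) therefore equals

$$F(y)+\tilde{\mathbf x}^T\Sigma^{-1}E\{\tilde{\mathbf X}H_\Delta(y)\},\qquad F(y)=E[d^2\{y,(0,W)\}|Z=z].\tag{S.8}$$

The function $F$ does not depend on $\Delta$ and grows quadratically. Since the hyperbolic plane is CAT(0), (S.1) shows that $H_\Delta$ is $2|W|$-Lipschitz. Also, $H_\Delta(o)=0$. Hence minimizers of (S.8) exist and lie in one compact set for all $\Delta$.

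For bounded $u,t,t'$, (S.7) gives

$$d\{(u,t),(U,t')\}=\log U^2-t-t'+O(1/|U|)\qquad\text{as }|U|\to\infty.$$

Since $Z\ne z$ almost surely, it follows that $H_\Delta(u,t)\to2tW$ almost surely. We also have $E(\tilde{\mathbf X}W)=\Sigma\boldsymbol\beta$. By dominated convergence and the uniform Lipschitz bound, (S.8) converges uniformly on compact sets to

$$F(u,t)+2t\,\tilde{\mathbf x}^T\boldsymbol\beta .$$

Finally, $F(u,t)\ge\{t-\bar w(z)\}^2+\operatorname{var}(W|Z=z)$, with equality exactly when $u=0$. The limit therefore has the unique minimizer $(0,\bar w(z)-\tilde{\mathbf x}^T\boldsymbol\beta)$, and the minimizers of (S.8) converge to it. ∎
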